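# Self-generated noise prevents critical slowing down in the self-consistent theory of integrate-and-fire networks with a lower voltage barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the self-consistent theory of a sparse random network, an integrate-and-fire neuron is driven by Gaussian noise whose spectrum is proportional to that of its own spike train. It has been debated whether this theory has a critical coupling, as noise-free rate networks do. We treat neurons with arbitrary Lipschitz voltage dynamics, instantaneous synapses, no refractory period, and a reflecting lower barrier at any finite depth. We consider stationary states whose input spectrum has some positive lower bound. These include all states with external white noise and their vanishing-noise limits at positive coupling and rate. We prove that such a state exists for every positive coupling and prescribed firing rate, even without external noise. In every such state the spike-train spectrum is analytic and bounded away from zero and infinity, correlations decay exponentially, and the loop gain is below one. On compact ranges of positive coupling and rate, all bounds are uniform as the external noise tends to zero. The mechanism is that a small white input component of intensity δ generates spike-train noise of order at least √δ at every frequency.

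## I. Introduction

The spontaneous activity of an integrate-and-fire (IF) neuron and its response to weak signals are tied together by fluctuation-response relations [1]. Klett and Lindner [2] extended these relations to the membrane voltage and proposed using them to infer the spectrum of the noise that drives the cell. Their fluctuation-response relations rest on the Furutsu-Novikov identity $S_{x\eta}=\chi_xS_{\eta\eta}$ between a Gaussian input $\eta$, the spike train $x$, and the susceptibility $\chi_x$.

In a recurrent network the input spectrum is not free, because the input consists of the spikes of similar neurons. With coupling strength $g$ and external white noise of intensity $D$, the self-consistent theory [3–5] requires $S_{\eta\eta}=2D+g^2S_{xx}$. For $D=0$ the squared loop gain $g^2|\chi_x|^2$ then equals the coherence between input and output, so it cannot exceed one. The question is whether it can reach one, and whether slow or frozen fluctuations appear when it does.

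Noise-free rate networks have such a critical point [6]. Ostojic [7] computed the gain of leaky IF networks with the network noise approximated as white, and proposed a corresponding transition to a heterogeneous asynchronous state. Engelken et al. [8] disputed this on the basis of simulations. Wieland et al. [9] found a transition for perfect IF neurons, at which the Fano factor switches from zero to infinity, but only a smoothed version with leak and refractoriness. Kadmon and Sompolinsky [10] argued that the noise of Poisson spiking rounds the transition.

A deterministic IF neuron has no prescribed spiking noise. One has to show that the network produces such noise at all frequencies and sustains it. Estimates at fixed $D>0$ cannot decide this, since external noise also removes the critical slowing down of rate networks. The rigorous derivations of mean-field equations in [11,12] concern continuous units with external noise on finite time intervals.

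Here we prove that there is no such critical point for non-refractory neurons whose voltage is bounded below, among stationary states of finite positive rate whose input spectrum has a positive lower bound. The estimates do not deteriorate as $D\to0$. The lower barrier, familiar from [13], stands for the inhibitory reversal potential and may lie at any finite depth.

Several ingredients have precedents. A square-root sensitivity to perturbations is known for binary networks [14]. Constructing a stationary solution by coalescence at a barrier goes back to Loynes [15]. A Gaussian inequality was used in [16] to exclude static heterogeneity in balanced rate networks.

Section II introduces the model and states the theorem. In Sec. III we show that the spikes sustain a noise floor, and in Sec. IV we deduce the decay of correlations. Section V treats spectra, response, and existence. Section VI summarizes the result and its limits.

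## II. Model and measures

### A. The neuron and its input

The voltage lies in $[v_L,v_T)$ and obeys

$$\dot v=\mu+f(v)+\eta(t)+\dot\ell(t)-x(t).\tag{1}$$

The function $f$ is Lipschitz, which covers the perfect, leaky, quadratic, and exponential models with a finite threshold. When $v$ reaches $v_T$, a spike is added to $x(t)=\sum_i\delta(t-t_i)$ and $v$ is reset to $v_R=v_T-1$. The continuous nondecreasing function $\ell$ grows only when $v=v_L$ and provides the reflection there. We assume $H:=v_T-v_L>1$.

If the integral of $\eta$ is continuous, Eq. (1) has a unique right-continuous solution for each initial value. Between spikes it is a Skorokhod reflection problem, and uniform continuity prevents spikes from accumulating.

We write $\eta(\varphi)=\int\varphi\,\eta\,dt$ and $x(\varphi)=\sum_i\varphi(t_i)$ for compactly supported $\varphi\in L^2$, and $\|\varphi\|$ for the $L^2$ norm. For an interval $I$, $\eta(I)$ is the integrated input and $x(I)$ is the spike count. We put $N=x((0,1])$ and denote averages by $\langle\cdot\rangle$.

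An *input* is a centered stationary Gaussian noise with continuous integral. We say that it has

- *size* $\sigma$ if $\operatorname{Var}\eta(\varphi)\le\sigma^2\|\varphi\|^2$ for all $\varphi$ supported in a unit interval;
- *floor* $\delta$ if $\operatorname{Var}\eta(\varphi)\ge\delta\|\varphi\|^2$ for all $\varphi$.

An input with floor $\delta$ can be realized as

$$\eta=\zeta+\sqrt\delta\,\xi,\tag{2}$$

where $\xi$ is unit white noise and $\zeta$ is an independent input.

### B. Self-consistent states

Suppose that each neuron receives many independent spike trains through weights with sum $J$ and sum of squares $g^2$. The Gaussian approximation leads to the following definition.

A *state* consists of a number $\mu$ and a jointly stationary input and solution of Eq. (1), with rate $r=\langle N\rangle>0$ and $\langle N^2\rangle<\infty$, such that

$$\operatorname{Var}\eta(\varphi)=2D\|\varphi\|^2+g^2\operatorname{Var}x(\varphi)\quad\text{for all }\varphi.\tag{3}$$

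The remaining equation, $\mu=\mu_0+Jr$, relates the external bias $\mu_0$ to the rate. We use $r$ as the parameter, so the results apply to every $J$. Ergodicity is not assumed. A priori, a state may contain frozen rate differences, spectral lines, or power-law correlations.

A state is *non-degenerate* if its input has some positive floor, however small. This is automatic for $D>0$.

Spectra are normalized by $\operatorname{Var}x(\varphi)=\int|\tilde\varphi|^2S_{xx}\,d\omega/2\pi$. The susceptibility $\chi_x$ is the Fourier multiplier that gives the first-order change of $\langle x\rangle$ when a signal $\varepsilon s(t)$ is added to the input of one neuron, with the law of $\eta$ held fixed.

### C. Main result

**Theorem.** *Fix $f$, $v_L$, and ranges $0<g_-\le g\le g_+$, $0<r_-\le r\le r_+$, $0\le D\le D_+$. For all $(g,r,D)$ in these ranges:*

*(a) A non-degenerate state with rate $r$ exists, for a suitable $\mu$.*

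*Moreover, there are $c,C>0$, depending only on the neuron and the ranges, such that every non-degenerate state with these parameters has the following properties.*

*(b) The spike train has a real-analytic spectrum with $c\le S_{xx}(\omega)\le C$. The long-time Fano factor is $S_{xx}(0)/r$, and the time-averaged rate equals $r$ almost surely.*

*(c) Spike counts in unit intervals at distance $t$ have covariance at most $Ce^{-ct}$ in modulus. If the events $A$ and $B$ depend on the voltage before time $0$ and after time $t$, respectively, then $|P(A\cap B)-P(A)P(B)|\le Ce^{-ct}$.*

*(d) The loop gain satisfies $g^2|\chi_x(\omega)|^2\le1-c$ for all $\omega$.*

Below, $c$ and $C$ denote constants of this kind and may change from line to line. We use two standard facts about Gaussian processes.

**(G1)** If an integrable functional $\Phi$ is $\sigma$-Lipschitz along Cameron-Martin shifts, then $P(|\Phi-\langle\Phi\rangle|>u\sigma)\le2e^{-u^2/2}$ [17]. For an input of size $\sigma$, the integral of $\eta$ over any subset of a unit interval is $\sigma$-Lipschitz. With Kolmogorov's continuity criterion, (G1) also gives

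$$P([\eta]>u\sigma)\le Ce^{-cu^2},\qquad[\eta]:=\sup_{I\subset(-1,2]}\frac{|\eta(I)|}{|I|^{1/3}}.\tag{4}$$

**(G2)** For two jointly Gaussian families, the maximal correlation between square-integrable functions of them equals the maximal correlation between their linear spans [18].

## III. Noise generated by the spikes

### A. Pathwise estimates and erasure of the past

Put $\mu'=\mu+\max f$, $\mu'_+=\max(\mu',0)$, and $Z(I)=\eta(I)+\mu'|I|$. Integrating Eq. (1) over $I=(t',t]$ gives

$$x(I)\ge Z(I)-2\|f\|_\infty|I|-H.\tag{5}$$

If $v>v_L$ in the interior of $I$, it also gives

$$v(t)-v(t')+x(I)\le Z(I).\tag{6}$$

We record three consequences of Eq. (6).

*Runs.* A run is a group of successive spikes with no barrier visit between them. If a run of $k$ spikes follows a barrier visit, the interval $I$ from the last such visit to the last spike satisfies

$$Z(I)\ge H+k-1.\tag{7}$$

*Spacing.* Between two successive spikes there is an interval with $Z\ge1$. Two spikes in $(-1,2]$ at distance $t\le1$ therefore require $([\eta]+\mu'_+)t^{1/3}\ge1$. In particular,

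$$N\le1+([\eta]+\mu'_+)^3.\tag{8}$$

*Erasure.* Call $I=(t',t]$ *erasing* if $Z(I)<-H$, and let $t^*$ be the first time at which $Z((t',\cdot\,])$ attains its minimum on $I$. Then $v(t^*)=v_L$, whatever the value of $v(t')$.

To see this, suppose that $v(t^*)>v_L$. If there is a barrier visit in $[t',t^*)$, Eq. (6) applied from the last one gives $v(t^*)\le v_L$. If there is none, it gives $v(t^*)-v(t')<-H$. Both conclusions are impossible.

**Lemma 1.** *For an input with a positive floor, Eq. (1) almost surely has exactly one solution on the whole time axis. It is a causal, shift-covariant function of $\eta$. In the decomposition (2), it is a Markov process conditionally on $\zeta$.*

*Proof.* By stationarity and Fatou's lemma, $|\zeta((-k-1,-k])|$ almost surely has a bounded subsequence as $k\to\infty$. Given $\zeta$, the corresponding intervals are erasing independently, with probabilities bounded below. Hence there are erasing intervals arbitrarily far in the past, and they determine the solution. The Markov property follows from the independence of the increments of $\xi$. ∎

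The next lemma is proved in Appendix A.

**Lemma 2.** *Let an input of size $\sigma\ge1$ have a jointly stationary solution with rate $r$.*

1. *We have $\mu'\le r+2\|f\|_\infty$.*
2. *At fixed $\sigma$, the rate tends to zero as $\mu\to-\infty$, uniformly in the input.*
3. *If $r\le r_+$, then $\langle N^2\rangle\le C_0\sigma^{9/5}$, where $C_0$ depends only on the neuron and $r_+$.*

For $\varphi$ supported in a unit interval, the Cauchy-Schwarz inequality and stationarity give

$$\langle x(\varphi)^2\rangle\le\Big\langle\sum_i\varphi(t_i)^2\,x((t_i-1,t_i+1])\Big\rangle\le3\langle N^2\rangle\|\varphi\|^2.\tag{9}$$

The input of a state therefore has size $\sigma$ with $\sigma^2=1+2D+3g^2\langle N^2\rangle$. Choose $\sigma_*\ge1$ such that

$$1+2D_++3g_+^2C_0\sigma^{9/5}<\sigma^2\quad\text{for all }\sigma\ge\sigma_*.\tag{10}$$

By Lemma 2, every state in our ranges has size $\sigma_*$ and satisfies $|\mu|\le C$. By Eqs. (4) and (8), each moment of $N$ is uniformly bounded.

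### B. A floor on short windows

**Lemma 3.** *There is a constant $t_0>0$ such that every state satisfies $\operatorname{Var}x(\varphi)\ge\frac r4\|\varphi\|^2$ for $\varphi$ supported in an interval $I$ of length $t_0$.*

*Proof.* Call a spike isolated if no other spike lies within distance $t_0$. A spike in $(0,1]$ that is not isolated requires $[\eta]+\mu'_+\ge t_0^{-1/3}$. By Eqs. (4) and (8), we can choose $t_0\le1/(2r_+)$ so small that isolated spikes have rate at least $r/2$.

The variance is half the mean squared difference of two independent copies. Keeping only the cases in which one copy has no spike in $I$ and the other has one, we find

$$\operatorname{Var}x(\varphi)\ge P(x(I)=0)\,\langle x(\varphi)^2\,1_{x(I)=1}\rangle\ge(1-rt_0)\frac r2\|\varphi\|^2.$$

The last step uses the stationarity of the isolated spikes. ∎

Lemma 3 alone gives no lower bound on the spectrum, since a periodic spike train has the same property. The next step turns the local floor into a global one.

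### C. Square-root amplification

**Proposition 4.** *There are constants $\delta_1,c_1>0$ with the following property. If the input of a state has floor $\delta\in(0,\delta_1]$ and is decomposed as in Eq. (2), then*

$$\big\langle\operatorname{Var}(x(\varphi)\mid\zeta)\big\rangle\ge c_1\sqrt\delta\,\|\varphi\|^2\quad\text{for all }\varphi.\tag{11}$$

*Proof.* We show that resampling one coordinate of $\xi$ removes a single spike, and changes no other spike, with probability of order at least $\sqrt\delta$.

*Step 1: the input on one block.* Consider the block $(0,3\tau]$, where $3\tau\le t_0$ and $3\tau(|\mu|+3\|f\|_\infty)\le1/20$. Put $\beta=g_-^2r_-/8$ and take $\delta_1\le\beta$. By Lemma 3 and Eq. (3), on this block we can write

$$\zeta=y+\sqrt\beta\,\xi_1,$$

where $y$ is Gaussian, $\xi_1$ is unit white noise, and $y,\xi_1,\xi$ are independent.

Let $\kappa$ equal $1/\tau$ on the middle third and zero elsewhere. Write $\xi=\xi^\circ+u\kappa$ and $\xi_1=\xi_1^\circ+u_1\kappa$, where $u,u_1$ are the integrals over the middle third. They have variance $\tau$ and are independent of $\xi^\circ,\xi_1^\circ$. Thus

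$$\eta=\eta^\circ+a\kappa,\qquad\eta^\circ=y+\sqrt\delta\,\xi^\circ+\sqrt\beta\,\xi_1^\circ,\qquad a=\sqrt\beta\,u_1+\sqrt\delta\,u.$$

Let $p$ equal $-(H+1)/\tau$ on the outer thirds and zero on the middle third. Let $\mathcal T$ be the event that $|\eta^\circ(I)-p(I)|\le1/20$ for all subintervals $I$ of the block.

The increments of $y+\sqrt\delta\,\xi^\circ$ have variances no larger than those of $\eta$, so they obey the bound (4). Fix $\tau$ so small that they are all below $1/40$ in modulus with probability at least $1/2$. Since $p$ lies in the Cameron-Martin space of $\xi_1^\circ$, the increments of $\sqrt\beta\,\xi_1^\circ-p$ are all below $1/40$ in modulus with a fixed positive probability. Hence $P(\mathcal T)\ge c$.

*Step 2: the spike count as a function of $a$.* On $\mathcal T$ both outer thirds are erasing, at times that do not depend on $a$. Let $n(a)$ be the number of spikes between these two times, for $|a-H|\le1/2$.

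Every subinterval has $Z(I)\le a\kappa(I)+1/10$. By Eq. (7), $n(a)=0$ for $a\le H-1/4$. Two spikes in one run would require $H+1\le a+1/10$, and two runs would require $2H\le a+1/5$. Both are impossible, so $n(a)\le1$. Equation (5), applied to the middle third, gives $n(a)=1$ for $a\ge H+1/4$. For $0<b\le1/4$ it follows that

$$\int_{H-1/2+b}^{H+1/2}[n(a)-n(a-b)]\,da=b.\tag{12}$$

Replace $u$ by an independent copy $u'$. This changes $a$ to $a-b$, with $b=\sqrt\delta(u-u')$. With a fixed positive probability, both $u$ and $-u'$ lie in $[\sqrt\tau/2,\sqrt\tau]$. In that case $\sqrt{\delta\tau}\le b\le1/4$, provided $\delta_1$ is small.

Given such $u,u'$ and given $\eta^\circ$, the variable $a$ has density at least $c$ on $[H-1/2,H+1/2]$, because of $u_1$. By Eq. (12), the set on which $n(a)=1$ and $n(a-b)=0$ has length at least $b$.

Let $\mathcal E$ be the event that both outer thirds are erasing, that exactly one spike $t_s$ lies between the two erasure times, and that none lies there after resampling. It depends only on $u'$ and on $(\zeta,\xi)$ in the block. We have shown that

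$$P(\mathcal E)\ge c\sqrt\delta.$$

On $\mathcal E$, the two spike trains agree before the first erasure by causality. They agree after the second because both voltages restart from $v_L$. Resampling therefore changes $x(\varphi)$ by exactly $-\varphi(t_s)$, whatever the noise outside the block.

*Step 3: summation over blocks.* Tile the time axis with blocks. Let $M_k$ be the conditional mean of $x(\varphi)$ given all of $\zeta$ and given $\xi$ in block $k$. Let $M_k'$ be the same quantity after resampling in that block. The blocks of $\xi$ are independent, so Bessel's inequality gives

$$\operatorname{Var}(x(\varphi)\mid\zeta)\ge\sum_k\operatorname{Var}(M_k\mid\zeta)\ge\frac12\sum_k\langle(M_k-M_k')^2\mid\zeta\rangle.$$

On the event $\mathcal E$ of block $k$ we have $M_k-M_k'=\varphi(t_s)$. Average over $\zeta$ and over a uniform offset of the tiling. By stationarity, the right side is then at least $P(\mathcal E)\|\varphi\|^2/(6\tau)$. ∎

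### D. The self-sustained floor

Put $\delta_*=\min\{\delta_1,(g_-^2c_1/2)^2\}$. If a state has floor $\delta\in(0,\delta_*]$, Eqs. (3) and (11) show that it has floor $g^2c_1\sqrt\delta\ge2\delta$. By repeated doubling, **every non-degenerate state has floor $\delta_*$**, regardless of $D$.

From now on we consider a non-degenerate state and use Eq. (2) with $\delta=\delta_*$. Put $\bar x(\varphi)=\langle x(\varphi)\mid\zeta\rangle$. In Eq. (3), split $\operatorname{Var}x(\varphi)$ into the variance of $\bar x(\varphi)$ and the mean conditional variance. Equation (11) then gives

$$\operatorname{Var}\zeta(\varphi)\ge g^2\operatorname{Var}\bar x(\varphi)+\delta\|\varphi\|^2.\tag{13}$$

The last term will do the work of an external noise, even when $D=0$.

## IV. Decay of correlations

### A. Memory of a single neuron

Given $\zeta$, let $U(t',t)$ be the supremum of the total-variation distance between the laws of $v(t)$ for two initial values at time $t'$. This coefficient lies in $[0,1]$ and is submultiplicative over adjacent intervals. We set $U=1$ when $t\le t'$.

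**Lemma 5.** *For integers $m\ge1$ we have $\langle U(0,m)\rangle\le Ce^{-c\log^2m}$.*

*If in addition $\operatorname{Var}\zeta(\varphi)\le\Lambda\|\varphi\|^2$ for all $\varphi$, then $\langle U(0,m)\rangle$ and the probability that $(0,m]$ contains no erasing interval are at most $Ce^{-cm}$. Here the constants also depend on $\Lambda$.*

*Proof.* Put $b=(H-1)/2$, and let $n$ be the largest number of disjoint intervals $I\subset(0,1]$ with $\zeta(I)\le-b$. Then

$$\frac{nb}2\le\sup\sum_i\Big(-\zeta(I_i)-\frac b2\Big),$$

where the supremum is over finite disjoint families in $(0,1]$. It is $\sigma_*$-Lipschitz and at most $C[\zeta]^4$. Hence (G1) gives $P(n>A)\le Ce^{-cA^2}$.

Fix $\zeta$ and divide $(0,1]$ into $n+n_0$ equal parts. One part, $I$, contains no subinterval on which $\zeta$ integrates to $-b$ or less. Choose the constant $n_0\ge1$ so that, with probability at least $1/2$, all increments of $\sqrt\delta\,\xi$ in $I$ exceed $-b$.

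Start two copies $v_1,v_2$ at the left end of $I$ with the same noise. Replace the drift $\mu+f(v)$ by a nonnegative control that is constant on each third of $I$:

- On the first and last thirds, push both copies upward by a total of $2H$.
- On the middle third, push only $v_2$, by the fractional part of $v_1-v_2$ at the start of that third.

On the event just described, the integrated drive never falls by $H-1$. Both copies fire in the first third, and neither touches the barrier after its first spike. Hence $v_1-v_2$ is an integer at the end of the middle third. From then on only the upper copy can fire while the two differ, and each spike reduces the difference by one. The lower copy must fire in the last third, so the copies have met by then.

Let $Q_1,Q_2$ be the controlled laws at the right end of $I$, and let $P_1,P_2$ be the true laws. For each Borel set $B$ we have $Q_1(B)+Q_2(B^c)\ge1/2$. The change of drift is adapted, and its squared $L^2$ norm is at most $C/|I|$. Girsanov's theorem and the Cauchy-Schwarz inequality give $Q_i(B)^2\le e^{C/|I|}P_i(B)$. Therefore $P_1(B)+P_2(B^c)\ge e^{-C/|I|}/8$, and

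$$U(0,1)\le1-e^{-C(n+1)}.$$

By Markov's inequality, the probability that more than half of $m$ unit intervals have $n>A$ is at most $2P(n>A)$. Thus

$$\langle U(0,m)\rangle\le2P(n>A)+\exp\!\big(-\tfrac m2e^{-C(A+1)}\big).$$

Taking $A=(\log m)/(2C)$ proves the first claim.

Under the additional assumption, the integrals $\zeta_k$ over $m$ successive unit intervals have covariance matrix at most $\Lambda$ times the identity. So $\sum_k\zeta_k^2\le2\Lambda m$, except with probability $e^{-cm}$. When this bound holds, at least half of the intervals have $|\zeta_k|\le2\sqrt\Lambda$. Given $\zeta$, these intervals are erasing independently, each with probability at least $c$. Finally, $U(0,m)$ is at most the conditional probability that no erasure occurs. ∎

We now translate Lemma 5 into estimates for spike trains. Put $\epsilon(m)=\langle U(0,m-2)\rangle^{1/4}$, and let $\psi$ be supported in $(0,1]$. For $t\in(0,1]$,

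$$U(-m,0)\le U(t-m,t-1)\le U(1-m,-1).$$

Inserting the stationary middle expression as a weight in the argument for Eq. (9) gives

$$\langle U(-m,0)\,x(\psi)^2\rangle\le\langle U(1-m,-1)\,x((-1,2])^2\rangle\|\psi\|^2\le C\epsilon(m)^2\|\psi\|^2.\tag{14}$$

Let $K(a)$ be the mean of $x(\psi)$ given $\zeta$ and $v(0)=a$. It depends on $\zeta$ only in $(0,1]$. Suppose that two laws $\pi,\pi'$ of $v(0)$ arise from different laws at time $-m$ under the same $\zeta$. The Cauchy-Schwarz inequality gives

$$\Big|\int K\,d(\pi-\pi')\Big|^2\le2U(-m,0)\int K^2\,d(\pi+\pi').\tag{15}$$

We apply Eqs. (14) and (15) twice. First, compare $\zeta$ with a copy that agrees with it on $(-m,1]$ and is conditionally independent elsewhere. This yields

$$\big\|\bar x(\psi)-\langle\bar x(\psi)\mid\zeta\text{ on }(-m,1]\rangle\big\|_2\le C\epsilon(m)\|\psi\|,\tag{16}$$

where $\|\cdot\|_2$ denotes the root mean square. Second, compare the law of $v(0)$ given $\zeta$ and $v(-m)$ with its law given $\zeta$ alone. For $\varphi$ supported in a unit interval before time $-m$, the Markov property yields

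$$\big|\langle\operatorname{Cov}(x(\varphi),x(\psi)\mid\zeta)\rangle\big|\le C\epsilon(m)\|\varphi\|\|\psi\|.\tag{17}$$

### B. Maximal correlation between two windows

For positive integers $d,L$, let $\rho_d(L)$ be the supremum of the correlation coefficient of $\zeta(\varphi)$ and $\zeta(\psi)$, with $\varphi$ supported in $(-L,0]$ and $\psi$ in $(d-L,d]$. Let $\lambda(L)$ be the supremum of $\operatorname{Var}\zeta(\varphi)/\|\varphi\|^2$ on a window of length $L$.

For such $\varphi,\psi$ and $L\le d$, let $F$ and $G$ be the centered versions of $g\bar x(\varphi)$ and $g\bar x(\psi)$. Let $F_m,G_m$ be their conditional means given $\zeta$ on the respective window, extended by $m$ into the past. Summing Eqs. (16) and (17) over unit intervals and using Eq. (3), we obtain

$$\begin{gathered}\|F-F_m\|_2\le e(m)\|\varphi\|,\qquad\|G-G_m\|_2\le e(m)\|\psi\|,\\ \big|\langle\zeta(\varphi)\zeta(\psi)\rangle-\langle FG\rangle\big|\le e(d-L)\|\varphi\|\|\psi\|.\end{gathered}\tag{18}$$

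Here $e(m)$ is any positive upper bound for $C\sum_{j\ge m}\epsilon(j)$. By Lemma 5, we may take a fixed sequence that decays faster than every power.

The idea of the next lemma is as follows. By (G2), a neuron cannot increase the maximal correlation between two windows of its input. By Eq. (13), each passage through the network dilutes that correlation by a relative amount of order $\delta/\lambda(L)$. Each passage also lengthens the windows, but even for $\lambda(L)\propto L$ the accumulated dilution diverges.

**Lemma 6.** *Let $h(m)\ge1$ be nondecreasing, with $\sum_m(m+1)h(m+1)e(m)<\infty$. There are $\gamma_0>0$ and $K_0\ge1$, depending only on $\delta,e,h$, with the following property. Suppose that a positive nondecreasing sequence $w_L$ satisfies, for all $L\ge1$ and $m\ge0$,*

$$\frac{w_{L+m}}{w_L}\le\min\{h(m),\,1+\gamma_Lmh(m)\},\qquad0\le\gamma_L\le\frac{\gamma_0}{\lambda(L)}.$$

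*Then $\rho_d(1)\le K_0w_1/w_d$ for all $d$.*

*Proof.* Choose $m_0\ge1$ with $\sum_{m\ge m_0}e(m)h(m+1)\le\min(\delta,1)/8$. Set

$$E=m_0h(m_0)+\sum_{m\ge0}(m+1)h(m+1)e(m),\qquad\gamma_0=\frac\delta{4E},$$

and choose $K_0\ge1$ with $e(m)h(m)\le K_0\delta/4$ for all $m$.

Suppose that $M:=\sup_L\rho_d(L)/w_L>K_0/w_d$. Since $\rho_d\le1$, the supremum is attained at some $L<d$. Put $R_m=Mw_{L+m}$. Then

$$\rho_d(L+m)\le R_m,\qquad\rho_d(L)=R_0>\frac{K_0}{h(d-L)}.\tag{19}$$

Take $\varphi,\psi$ in the two windows with $\operatorname{Var}\zeta(\varphi)=\operatorname{Var}\zeta(\psi)=1$. By the definition of $\lambda$ and Eq. (13),

$$\nu:=\|\varphi\|^2+\|\psi\|^2\ge\frac2{\lambda(L)},\qquad Q:=\|F\|_2^2+\|G\|_2^2\le2-\delta\nu.$$

Consider pairs $Y=(A,B)$ of centered functions of the two windows of length $L+m+1$, with $\|Y\|_2^2=\|A\|_2^2+\|B\|_2^2$. By (G2), the quadratic form

$$q(Y)=R_{m+1}\|Y\|_2^2-2\langle AB\rangle$$

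satisfies $0\le q(Y)\le2R_{m+1}\|Y\|_2^2$. Its nonnegativity implies, for $0<\theta\le1$,

$$q(Y+Y')\ge(1-\theta)q(Y)-(\theta^{-1}-1)q(Y').$$

Apply this to $Y=(F_m,G_m)$ and $Y'=(F_{m+1}-F_m,G_{m+1}-G_m)$. These are orthogonal, with $\|Y\|_2^2\le Q$ and $\|Y'\|_2^2\le e(m)^2\nu$. For $T_m=2\langle F_mG_m\rangle$ we obtain

$$T_{m+1}\le(1-\theta)T_m+\theta R_{m+1}Q+2\theta^{-1}R_{m+1}e(m)^2\nu.$$

For $m\ge m_0$ take $\theta=e(m)$. Then

$$(T_{m+1}-R_{m_0}Q)_+\le(T_m-R_{m_0}Q)_++e(m)(R_{m+1}-R_0)Q+2e(m)R_{m+1}\nu.$$

By (G2), $T_{m_0}\le R_{m_0}Q$. Summing over $m\ge m_0$ and using the assumptions on $w$ gives

$$2\langle FG\rangle\le R_0\big[(1+\gamma_LE)Q+\delta\nu/4\big].$$

By Eqs. (18) and (19), replacing the left side by $2\langle\zeta(\varphi)\zeta(\psi)\rangle$ costs at most $e(d-L)\nu\le R_0\delta\nu/4$. Consequently,

$$2\langle\zeta(\varphi)\zeta(\psi)\rangle\le R_0\Big[2+2\gamma_LE-\frac{\delta\nu}2\Big]\le R_0\Big[2-\frac\delta{2\lambda(L)}\Big].$$

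The supremum of the left side is $2R_0>0$, a contradiction. ∎

### C. Exponential decay

Splitting a window into unit intervals gives

$$\lambda(L)\le\sigma_*^2\Big(1+2\sum_{d=1}^{L-1}\rho_d(1)\Big).\tag{20}$$

We apply Lemma 6 three times.

1. Initially $\lambda(L)\le2\sigma_*^2L$. Take $h(m)=(1+m)^2$, $w_L=L^\alpha$, and $\gamma_L=\alpha/L$, with $\alpha=\min\{1/2,\gamma_0/(2\sigma_*^2)\}$. This gives $\rho_d(1)\le Cd^{-\alpha}$.

2. Equation (20) now gives $\lambda(L)\le CL^{1-\alpha}$. With the same $h$, take $w_L=(L+L_0)^2$ and $\gamma_L=2/(L+L_0)$ for a large constant $L_0$. This gives $\rho_d(1)\le Cd^{-2}$, so $\lambda(L)$ is bounded by a constant $\Lambda$.

3. By the second part of Lemma 5, we may now take $e(m)$ exponentially decaying. Choose $h(m)=\exp(c'm)$ with $c'$ small, and $w_L=\exp(\gamma L)$ with $\gamma_L=\gamma=\min\{c',\gamma_0/\Lambda\}$.

The last application yields

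$$\rho_d(1)\le Ce^{-cd}.\tag{21}$$

## V. Spectra, response, and existence

### A. Power spectrum and mixing

Consider a translation-invariant bilinear form whose restriction to unit intervals at distance $d$ has norm at most $Ce^{-cd}$. It is bounded on $L^2$, so it is given by a bounded Fourier multiplier. Conjugation by $e^{izt}$ produces a family of bounded operators that is analytic in a strip around the real $z$ axis. For real $z$ this conjugation translates the multiplier, which is therefore real-analytic.

By Eqs. (3), (9), and (21), this applies to the covariances of $\zeta$, $\eta$, and $x$. Equation (11) gives $S_{xx}\ge c_1\sqrt{\delta_*}$. Fejér's theorem gives $\operatorname{Var}x((0,T])/T\to S_{xx}(0)$, and the ergodic theorem then identifies the time-averaged rate with $r$. This proves (b) and the first statement in (c).

Both $\eta$ and $\zeta$ have floor $\delta_*$. For either process, Eq. (21) and (G2) therefore bound the maximal correlation between two half-lines at distance $t$ by $Ce^{-ct}$.

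The event $A$ in (c) is determined by $\eta$ before time $0$. If $(t/2,t]$ contains an erasing interval, $B$ is determined by $\eta$ after time $t/2$. By Lemma 5, the exceptional case has probability at most $Ce^{-ct}$. This completes the proof of (c).

### B. Susceptibility and loop gain

The covariance operator $\Gamma$ of $\eta$ is bounded and invertible on $L^2$. Since $x$ is a function of $\eta$, the Cameron-Martin formula gives, for $s\in L^2$,

$$\partial_\varepsilon\langle x(\varphi)\rangle_{\eta+\varepsilon s}\big|_{\varepsilon=0}=\langle x(\varphi)\,\eta(\Gamma^{-1}s)\rangle.$$

Thus the susceptibility exists and equals $S_{x\eta}/S_{\eta\eta}$. The conditional mean of $\zeta$ given $\eta$ is obtained with the filter $S_{\zeta\zeta}/S_{\eta\eta}$. Hence

$$S_{\bar x\zeta}=S_{x\zeta}=\chi_xS_{\zeta\zeta}.$$

The cross-covariance of $\bar x$ and $\zeta$ between unit intervals at distance $d$ decays exponentially. This follows from Eq. (16) with $m=\lfloor d/2\rfloor$ and the half-line estimate above. So $\chi_x$ is analytic as well.

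Finally, the Cauchy-Schwarz inequality and Eq. (13) give $g^2|S_{\bar x\zeta}|^2\le(S_{\zeta\zeta}-\delta_*)S_{\zeta\zeta}$. Therefore

$$g^2|\chi_x(\omega)|^2\le1-\frac{\delta_*}{S_{\zeta\zeta}(\omega)}\le1-\frac{\delta_*}\Lambda,\tag{22}$$

which proves (d).

The white-noise approximation can violate this bound. Take $f=0$ and $D=0$, and replace the network input by white noise with spectrum $2D'=g^2r$. The mean first-passage time gives

$$\frac1r=\frac1\mu-\frac{D'}{\mu^2}\Big(e^{-\mu(H-1)/D'}-e^{-\mu H/D'}\Big).$$

As $H\to\infty$ at fixed $r$ and $g$, we have $\mu\to r$ and $\partial r/\partial\mu\to1$. For every $g>1$ and a sufficiently deep barrier, the approximate gain thus exceeds one, while the self-consistent gain obeys Eq. (22).

### C. Existence with and without external noise

An input is determined by its variance function $V(t)=\operatorname{Var}\eta((0,t])$. The inputs with a given size and floor form a convex set of such functions. This set is closed and equicontinuous, hence compact for locally uniform convergence. Appendix B shows that, for a positive floor, the first two moments of the spike counts depend continuously on $(\mu,V)$.

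First let $D>0$, and let $\mathcal V$ be the set of inputs with size $\sigma_*$ and floor $2D$. By Lemma 2 we can choose $\mu_-<\mu_+$ such that, throughout $\mathcal V$, the rate is below $r$ at $\mu_-$ and above $r$ at $\mu_+$. On $[\mu_-,\mu_+]\times\mathcal V$ define

$$\mu\mapsto\Pi(\mu+r-\langle N\rangle),\qquad V(t)\mapsto2Dt+\vartheta g^2\operatorname{Var}x((0,t]),$$

where $\Pi$ is the projection onto $[\mu_-,\mu_+]$ and

$$\vartheta=\min\Big\{1,\frac{\sigma_*^2-2D}{3g^2\langle N^2\rangle}\Big\}.$$

By Eq. (9), this continuous map sends the set into itself. The Schauder-Tychonoff theorem gives a fixed point. Its $\mu$ cannot be an endpoint, so $\langle N\rangle=r$. Lemma 2 and Eq. (10) then give $\vartheta=1$, so the fixed point is a state.

Now take any sequence of states with $D_n\downarrow0$ and $(g_n,r_n)\to(g,r)$, where $g,r>0$. By Sec. III they have a common size, bounded $\mu$, and a common positive floor. A subsequence of $(\mu_n,V_n)$ converges, and the limit has the same floor. By Appendix B, the limit has rate $r$ and satisfies Eq. (3) with $D=0$. This proves (a). It also shows that every such vanishing-noise limit is non-degenerate. ∎

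## VI. Summary and conclusions

For non-refractory IF neurons with a lower barrier, the self-consistent theory has an irregular, exponentially mixing state at every positive coupling and rate, without any external noise. Among non-degenerate states, the Fano factor and the correlation time cannot diverge while coupling and rate remain in compact positive ranges. No frozen heterogeneity appears, and the loop gain does not reach one.

The difference from rate networks lies in Eq. (11). A smooth unit converts a small noise of intensity $\delta$ into output noise of order $\delta$, so a noise floor sustains itself only if the gain is large enough. A threshold unit converts it into whole spikes at a rate of order at least $\sqrt\delta$. This exceeds the required amount at every positive coupling once $\delta$ is small.

The theorem concerns the stationary Gaussian self-consistency equation. We have not derived that equation from a finite network. We also do not exclude coexistence of states, population oscillations, or a diverging rate at fixed bias. The constants may be large, which is compatible with the pronounced crossover seen in simulations [7,9].

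Three questions remain open. The first is whether degenerate states exist at exactly $D=0$; if so, they are not limits of noisy states. The second is whether the barrier can be removed for the leaky model, where the past fades without being erased exactly. The transition of the barrier-free perfect IF model [9] indicates that some mechanism of forgetting is needed. The third is the extension to an absolute refractory period, which the proofs of Proposition 4 and Lemma 5 do not cover.

## Appendix A: Proof of Lemma 2

*Part 1.* Average Eq. (5) over the ensemble and let $|I|\to\infty$.

*Part 2.* Let $\mu'\le-1$, and suppose that there is a spike at $t\in(0,1]$. Apply Eq. (6) from the latest preceding spike or barrier visit, or from time $-1$ if there is none after $-1$. Either some $I\subset(-1,t]$ has $Z(I)\ge1$, or $Z((-1,t])\ge0$. Both cases imply $[\eta]\ge|\mu'|^{1/3}$. The claim follows from Eqs. (4) and (8).

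*Part 3.* By part 1, $\mu'_+\le C$. By Eq. (8), we may assume that $\sigma$ is large. Define

$$\Phi(\eta)=\sup\sum_i(Z(I_i)-H),$$

with the supremum over finite, possibly empty, families of disjoint intervals in $(0,1]$. This functional is $\sigma$-Lipschitz, and Eq. (5) gives $0\le\Phi\le N+2\|f\|_\infty$.

Put $\theta=\sigma^{-1/10}$, let $\eta'$ be an independent copy of $\eta$, and set

$$\Psi(\eta)=\big\langle\Phi(\sqrt{1-\theta^2}\,\eta+\theta\eta')\mid\eta\big\rangle.$$

Then $\Psi$ is $\sigma$-Lipschitz and $\langle\Psi\rangle=\langle\Phi\rangle\le C$. By (G1), $\langle\Psi^3\rangle\le C\sigma^3$.

Let $\mathcal G$ be the event that every interval $I\subset(0,1]$ with $\eta(I)\ge1/2$ satisfies $\theta\eta(I)\le\sqrt{V(|I|)}$. To estimate its probability, take a grid with $\lceil\sigma^9\rceil$ equal cells. By Eq. (4) and a union bound, the following hold except with a probability that decays faster than every power of $\sigma$:

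- $[\eta]\le\sigma^2$;
- $\eta(I')\le\sqrt{V(|I'|)}/(4\theta)$ for every interval $I'$ with endpoints on the grid.

Moving the endpoints of $I$ to the grid changes $\eta(I)$ by at most $2/\sigma$ and $\sqrt V$ by at most $2\sigma^{-7/2}$. For large $\sigma$ we obtain $\eta(I)\le\sqrt{V(|I|)}/(4\theta)+1/4$ for all $I$, which implies $\mathcal G$.

On $\mathcal G$, divide the spikes in $(0,1]$ into maximal runs. By Eq. (6), an initial run with no preceding barrier visit in $[0,1]$ has at most $1+[\eta]+\mu'_+$ spikes. Each other run, with $k_i$ spikes, has an interval $I_i$ satisfying Eq. (7). These intervals are disjoint.

If $\eta(I_i)<1/2$, then $k_i\le2\mu'_+|I_i|$. Such runs contribute at most $2\mu'_+$ spikes in total.

If $\eta(I_i)\ge1/2$, consider the event $\eta'(I_i)\ge2\sqrt{V(|I_i|)}$, which has a fixed positive probability given $\eta$. On this event, the value of $Z(I_i)-H$ for the mixed input is at least

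$$k_i-1-\theta^2\eta(I_i)+2\theta^2\eta(I_i)\ge\theta^2k_i/2.$$

Since $\Phi$ dominates the sum of the positive parts of these values, such runs contribute at most $C\theta^{-2}\Psi$ spikes.

Thus $N\le C(1+[\eta]+\theta^{-2}\Psi)$ on $\mathcal G$. Outside $\mathcal G$ we use Eq. (8) and the Cauchy-Schwarz inequality. Together these give $\langle N^3\rangle\le C\sigma^{18/5}$, and hence

$$\langle N^2\rangle\le\langle N\rangle^{1/2}\langle N^3\rangle^{1/2}\le C_0\sigma^{9/5}.\qquad∎$$

## Appendix B: Continuous dependence on the input

Let $(\mu_n,V_n)\to(\mu,V)$ with a common size and a common positive floor. By Eq. (4), the integrated inputs converge in law for locally uniform convergence. By Skorokhod's representation theorem, we may assume that they converge almost surely.

Fix a bounded observation window. The limiting input has an erasing interval before this window. Erasure is defined by a strict inequality, so the same interval is erasing for all large $n$. We may therefore start all solutions from $v_L$ at its left end.

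Extend $f$ beyond $v_T$ as a Lipschitz function. The reflected solution without reset depends continuously on the integrated input, on $\mu$, and on the initial data. By induction, the spike times converge provided that the limiting solution without reset exceeds $v_T$ immediately after reaching it.

To verify this condition, let $t'$ be the starting time or a spike time, and let $q>t'$ be rational. Condition on $\zeta$, on $\xi$ before $t'$, and on the Brownian bridge of the integral of $\xi$ over $[t',q]$. There are only countably many choices of starting time, which we take to be an integer, so each can be treated as deterministic. The remaining randomness is a Gaussian constant added to the drift.

By comparison, the solution is nondecreasing in this constant. It is strictly increasing at each time after $t'$ at which it lies above the barrier. At most one value of the constant therefore makes the maximum on $[t',q]$ equal to $v_T$. This has probability zero for every rational $q$, which proves the condition.

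By stationarity, fixed times almost surely carry no spike. The spike counts thus converge almost surely. Equations (4) and (8) give uniform integrability, so their first two moments converge. ∎
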